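# A DIRECT PROOF OF SUPERLINEAR SEPARATION AND BICONJUGATION FOR RADIANT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zaffaroni introduced two conjugates of an extended-real valued function on a real normed space, both defined on the cone of continuous superlinear functionals. He proved that the functions equal to their second conjugate are, respectively, the lower semicontinuous radiant functions and the evenly radiant functions that take the value $-\infty$ at the origin. We give a short self-contained proof of this theorem. The separating functional is written as a maximum over one real variable, and its properties follow from the triangle inequality. No linear functional, convex separation theorem or auxiliary cone is needed. The same formula yields the tangent cone characterization of evenly radiant sets.

**Key words:** *radiant sets, radiant functions, superlinear separation, biconjugation, tangent cone*

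**Mathematics Subject Classification:** *26B25, 49N15, 90C46*

## 1 Introduction

A function on a real normed space $X$ is radiant when it is nondecreasing along every ray from the origin. Its lower level sets need not be convex, so linear functionals cannot describe them. Zaffaroni [10] showed that continuous superlinear functionals can. His main result [10, Theorem 4.3] computes the level sets of two second conjugates of an arbitrary function $f:X\to\overline{\mathbb R}$. It states that $f$ equals the first of these exactly when it is lower semicontinuous (l.s.c.) and radiant with $f(0)=-\infty$, and equals the second exactly when it is evenly radiant with $f(0)=-\infty$.

The substance of this theorem is the separation of a point from a closed radiant set. In finite dimensions this goes back to Shveidel [6] (see also [5]), and in normed spaces to [9] (see also [11]). The proof described in [10] first places a translated open convex cone between the point and the set. It then appeals to a result of [9], based on convex separation, to represent that translate as a level set of a superlinear function. Biconjugation follows through a calculus of polar sets.

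The closest recent work is by García-Castaño and Melguizo-Padial [2, Corollary 4.1]. They obtain an explicit separator in every normed space, built from a norming functional supplied by the Hahn–Banach theorem.

We work instead with the formula

$$p(y)=\max_{t\in\mathbb R}\Big(t-\frac{\|y-tz\|}{\varepsilon}\Big),\qquad 0<\varepsilon<\|z\|.$$

It shows at once that $p$ is superlinear and continuous, and that $p(y)\ge1$ forces $y/t$ to lie within $\varepsilon$ of $z$ for some $t\ge 1$. This is all that separation requires. The formula itself is classical, as we explain below. Our contribution is to use it in place of the constructions above.

Section 2 proves the separation results for closed and for evenly radiant sets. Section 3 proves the biconjugation theorem in full, using only Lemma 2.1, Proposition 2.2 and the definitions. The applications to optimization in [10] are not revisited.

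## 2 Separation for Radiant Sets

Throughout, $X$ is a real normed space and $B(z,\varepsilon)$ is the closed ball with centre $z$ and radius $\varepsilon$. We write $L$ for the set of continuous functions $p:X\to\mathbb R$ that are superlinear, that is, positively homogeneous and superadditive. Level sets are denoted by $[f\le k]$, $[p>1]$, and so on. A set $A\subseteq X$ is *radiant* if $\alpha A\subseteq A$ for all $\alpha\in[0,1]$. In particular, a nonempty radiant set contains $0$.

**Lemma 2.1.** *Let $z\in X$ and $0<\varepsilon<\|z\|$. The formula*

$$p(y)=\max_{t\in\mathbb R}\Big(t-\frac{\|y-tz\|}{\varepsilon}\Big)\tag{1}$$

*defines an element of $L$ with $p(z)\ge1$, and*

$$p(y)\ge1\iff \|y-tz\|\le\varepsilon(t-1)\ \text{ for some } t\ge1.\tag{2}$$

*Proof:* The expression in (1) is continuous in $t$ and is at most $\|y\|/\varepsilon-|t|(\|z\|/\varepsilon-1)$. Hence the maximum exists and $p(0)=0$. The expression is $1/\varepsilon$-Lipschitz in $y$ for each $t$, so $p$ is Lipschitz. By the triangle inequality it is superlinear in the pair $(y,t)$. Scaling and adding maximizers therefore shows that $p$ is superlinear. The choice $t=1$ gives $p(z)\ge1$. Finally, (2) is a rearrangement of (1), in which $t\ge1$ is forced because the norm is nonnegative. □

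The right side of (1) is the lower bound in the one-step extension argument for the Hahn–Banach theorem [1], applied to the functional $tz\mapsto t$. It is also McShane's Lipschitz extension [4] of that functional. Written in other ways, $p$ is the Gerstewitz functional [3] of the cone generated by $B(z,\varepsilon)$ in the direction $z$, and for $\|z\|=1$ it is the function given by a dual infimum after Example 3.1 of [2]. We use none of these identifications.

### 2.1 Closed Radiant Sets

The following result contains [10, Corollary 2.2].

**Proposition 2.2.** *Let $A\subseteq X$ be nonempty, closed and radiant, and let $x\notin A$. Then some $p\in L$ satisfies $p(x)>1$ and $p(a)<1$ for all $a\in A$.*

*Proof:* Since $A$ is closed, we can choose $\theta\in(0,1)$ with $z=\theta x\notin A$, and then $0<\varepsilon<\operatorname{dist}(z,A)$. As $0\in A$, we have $\varepsilon<\|z\|$. Define $p$ by (1). Then $p(x)=p(z)/\theta>1$. If $p(a)\ge1$ for some $a\in A$, then (2) gives $t\ge1$ with $\|a/t-z\|\le\varepsilon$. This is impossible, because $a/t\in A$. □

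The observation that a radiant set which misses a ball also misses its dilations is taken from [10, Proposition 2.1]. What disappears is the passage from the ball to a cone and from the cone to a function.

The separator in [2, Corollary 4.1] is, up to scaling, the expression in (1) evaluated at $t=\ell(y)$, where $\ell$ is a norming functional. Its level sets are located there by comparing two cones and estimating the distance between normalized vectors. Maximizing over $t$ removes the need for $\ell$, and (2) replaces those estimates.

### 2.2 Evenly Radiant Sets

The weak form of separation leads to a second class of sets, introduced in [10].

**Definition 2.3.** *A set $A\subseteq X$ is evenly radiant if it is empty or is an intersection of sets $[p<1]$ with $p\in L$.*

Thus a nonempty set $A$ is evenly radiant exactly when each $x\notin A$ admits $p\in L$ with $p(x)\ge1$ and $p<1$ on $A$. Lemma 2.1 also gives the primal description of these sets found in [10, Theorem 2.7].

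Recall that $v$ belongs to the Bouligand tangent cone $T(A,x)$ if, for every $r>0$, there are $s\in(0,r]$ and $u\in B(v,r)$ with $x+su\in A$. This cone is empty when $x\notin\operatorname{cl}A$.

**Theorem 2.4.** *A radiant set $A\subseteq X$ is evenly radiant if and only if $x\notin T(A,x)$ for every $x\in\operatorname{cl}A\setminus A$.*

*Proof:* We may assume $A\ne\emptyset$. Fix $x\notin A$, so that $x\neq0$. It suffices to show that $x\notin T(A,x)$ if and only if some $p\in L$ satisfies $p(x)\ge1$ and $p<1$ on $A$.

Given such a $p$, choose a ball $B(x,r)$ on which $p\ge0$. For $s>0$ and $u$ in this ball we have $p(x+su)\ge p(x)+sp(u)\ge1$, so $x+su\notin A$. Hence $x\notin T(A,x)$.

Conversely, let $x\notin T(A,x)$. Writing $t=1+s$ in the definition of the tangent cone, we find $0<r<\|x\|$ such that

$$\|a-tx\|>r(t-1)\qquad\text{for all } a\in A,\ 1\le t\le1+r.\tag{3}$$

The case $t=1$ holds because $x\notin A$. Put $\varepsilon=r^2/(1+r)<r$. For $a\in A$ and $t>1+r$, the point $a'=(1+r)a/t$ lies in $A$, so (3) gives

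$$\|a-tx\|=\frac{t}{1+r}\,\|a'-(1+r)x\|>\varepsilon t.$$

Thus $\|a-tx\|>\varepsilon(t-1)$ for all $a\in A$ and all $t\ge1$. By Lemma 2.1, the function (1) with $z=x$ has the required properties. □

The first half of this argument is essentially that of [10]. The second half keeps the idea of [10, Lemma 2.8], that radiance makes the tangent condition global, but needs neither a supporting cone nor its representation by a functional.

## 3 Conjugate Functions

A function $f:X\to\overline{\mathbb R}$ is *radiant*, or *evenly radiant*, if every set $[f\le k]$ with $k\in\mathbb R$ has the corresponding property. To treat the two conjugations of [10] together, let $\times$ stand for $\vee$ or $\wedge$. For $p\in L$ put

$$U_p=[p>1]\quad\text{if }\times=\vee,\qquad\qquad U_p=[p\ge1]\quad\text{if }\times=\wedge.$$

With $\sup\emptyset=-\infty$, the conjugate and the second conjugate of $f$ are

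$$f^\times(p)=\sup\{-f(y):y\in U_p\},\qquad f^{\times\times}(x)=\sup\{-f^\times(p):p\in L,\ x\in U_p\}.$$

The polar and the bipolar of $A\subseteq X$ are

$$A^\times=\{p\in L:A\cap U_p=\emptyset\},\qquad A^{\times\times}=\bigcap_{p\in A^\times}(X\setminus U_p).$$

We can now prove [10, Theorem 4.3].

**Theorem 3.1.** *Let $X$ be a real normed space and let $f:X\to\overline{\mathbb R}$. For $\times\in\{\vee,\wedge\}$ and every $k\in\mathbb R$,*

$$[f^{\times\times}\le k]=\bigcap_{s>k}[f<s]^{\times\times}.\tag{4}$$

*Moreover:*

*a) $f^{\vee\vee}=f$ if and only if $f$ is l.s.c. and radiant with $f(0)=-\infty$;*

*b) $f^{\wedge\wedge}=f$ if and only if $f$ is evenly radiant with $f(0)=-\infty$.*

*Proof:* By definition,

$$f^{\times\times}(x)=\sup\Big\{\inf_{U_p}f:\ p\in L,\ x\in U_p\Big\}\le f(x).\tag{5}$$

Hence $f^{\times\times}(x)>k$ exactly when, for some $s>k$, some $U_p$ contains $x$ and misses $[f<s]$. This is (4).

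By (4), each lower level set of $f^{\times\times}$ is an intersection of sets $X\setminus U_p$. It is therefore closed and radiant if $\times=\vee$, and evenly radiant if $\times=\wedge$. No $U_p$ contains $0$, so $f^{\times\times}(0)=-\infty$. This proves necessity in a) and b).

For sufficiency, let $x\in X$ and let $k<f(x)$ be real. The set $[f\le k]$ contains $0$ but not $x$. Some $U_p$ contains $x$ and misses this set, by Proposition 2.2 in case a) and by Definition 2.3 in case b). Then (5) gives $f^{\times\times}(x)\ge k$. Since $k<f(x)$ was arbitrary and $f^{\times\times}\le f$, we obtain $f^{\times\times}(x)=f(x)$. □

The last paragraph is the usual argument for conjugations defined by level sets (see [7, 8]), and it is also the one used in [10]. Reading (4) directly from (5) makes it unnecessary to compute the level sets of the first conjugate, as is done in [10, Theorem 4.2].

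Part b) is formal, here as in [10], because evenly radiant sets are defined by separation. Theorem 2.4 supplies its geometric content: $f^{\wedge\wedge}=f$ if and only if $f$ is radiant, $f(0)=-\infty$, and $x\notin T([f\le k],x)$ for all $x\in X$ and all real $k<f(x)$.
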